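# The gain from hybrid cone relaxations of bilinear and indefinite quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** A recent algorithm for generalized linear fractional programs combines several relaxations of its bilinear constraints. We determine how much such hybridization can reduce the number of cells needed for a uniform one-sided error $\varepsilon$. Consider a quadratic form with $r$ positive eigenvalues on a convex body in $\mathbb R^n$. Let $\Delta$ be its largest chord error, and let $R=\sqrt{\Delta/\varepsilon}\ge r$. If each cell may use its own second-order cone, $O(n^5R^r)$ cells suffice, while even exact envelopes can need $R^r$. The best single cone can need nearly $(2^r/\omega_r)R^r$ cells when $n$ is unrestricted, where $\omega_r$ is the volume of the unit ball. For randomized covers, the ratio of the two worst cases is $2^r/\omega_r$ up to a factor $O(\sqrt r)$. For a sum of $T$ bilinear terms, the largest gain is $e^{\Theta(T)}$ on convex bodies, and there is no gain on boxes.

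**Keywords:** generalized linear fractional programs; hybrid relaxation; second-order cone; covering number; computational complexity

**Mathematics Subject Classification:** 90C26, 90C32, 52C17

## 1. Introduction

The generalized linear fractional program is

$$
\text{GLFP}:\quad \min_{x\in\chi}\ \sum_{i=1}^p\delta_i\prod_{j=1}^{T_i}\left(\frac{c_{ij}^\top x+e_{ij}}{d_{ij}^\top x+f_{ij}}\right)^{\alpha_{ij}},
$$

where all numerators and denominators are positive on the polytope $\chi$. Jing, Gao and Huang [1] solve it by branching on the $T=\sum_iT_i$ ratios. Each ratio produces a bilinear term, which they relax both by its envelope and, following Hou and Liu [2], by a cone obtained from a difference of squares. Their iteration bound counts the cells needed to make the relaxation uniformly accurate. They ask whether a hybrid relaxation can be more efficient than a single one.

The closest complexity results fix one difference of squares for the whole search. In this way Vavasis [3] obtained the order $\varepsilon^{-r/2}$ for quadratic programs with $r$ nonconvex directions. The bound of Luo et al. [4] has the same order and contains a factor $r^{r/2}$. Bomze and Locatelli [5] characterized the undominated decompositions, and Pirani [6] compares fixed decompositions through a packing estimate. Node-dependent decompositions are used in practice [7], but we know of no bound on what they can save. Optimal triangles for two-sided approximation of one product are found in [8].

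We compare the best single cone, a hybrid with one cone per cell, and the exact envelope, which dominates every convex relaxation. In the notation of the abstract, the results are as follows.

(*i*) For $R\ge r$, a hybrid needs $O(n^5R^r)$ cells on every convex body, and $O(\sqrt r\,R^r)$ in the randomized sense defined below. On a ball, even envelopes need $R^r$ cells (Theorem 4.1).

(*ii*) For the best single cone, with $n$ unrestricted, the worst randomized count lies between $(2^r/\omega_r)R^r$ and $(2^r/\omega_r)(R+1)^r$ (Theorem 4.2). Since $2^r/\omega_r\sim\sqrt{\pi r}\,(2r/\pi e)^{r/2}$, the factor $r^{r/2}$ is unavoidable for a fixed decomposition, and hybridization removes it.

(*iii*) Without branching, the worst error of the best cone is exactly $\lambda_r^2\Delta$, where $\lambda_r$ is the projection constant of Euclidean $r$-space (Theorem 4.4).

(*iv*) For a sum of $T$ bilinear terms, the largest gain over the best single cone is $e^{\Theta(T)}$ (Theorem 4.5). On boxes, the domains used in [1], there is none (Theorem 2.2).

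These results concern uniformly accurate covers. We do not bound the cost of finding them or the size of a tree pruned for one particular objective.

Section 2 defines the relaxations. Section 3 proves the main lemma, and Section 4 derives the bounds. Section 5 evaluates the constants, and Section 6 concludes.

## 2. Equivalent form of the GLFP and its relaxations

### 2.1. Equivalent transformation

Write the $k$-th ratio as $z_k=c_k/d_k$. The inequalities relaxed in [1] are $c_k\le z_kd_k$. After rescaling, a positive combination of them reads $t\le\sum_{k=1}^Tz_kd_k$. Also, a GLFP with unit denominators, unit exponents and $T_i\le2$ can have any quadratic objective. Both cases lead to a constraint

$$
t\le Q(y):=y^\top Hy,\qquad y\in\Omega. \tag{2.1}
$$

Throughout, $H$ is symmetric with exactly $r\ge1$ positive eigenvalues, and $\Omega\subset\mathbb R^n$ is a convex body (compact, convex, with interior). The *chord error* and the *resolution* are

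$$
\Delta:=\max_{y,y'\in\Omega}Q\Big(\frac{y-y'}2\Big)>0,\qquad R:=\sqrt{\Delta/\varepsilon}.
$$

We write $B^r$ for the unit ball, $\Gamma_\mu$ for the covariance matrix of a probability measure $\mu$, and $A_+$ for the positive part of a symmetric matrix $A$. The letters $C,c$ denote positive absolute constants. By Stirling's formula,

$$
\sqrt{\pi r}\le\kappa_r:=\frac{(2\pi e/r)^{r/2}}{\omega_r}\le2.1\sqrt r. \tag{2.2}
$$

We use Fan's minimax theorem [9]: $\min_X\sup_Y\phi=\sup_Y\min_X\phi$ if $X$ is compact and convex, $Y$ is convex, and $\phi$ is convex and lower semicontinuous on $X$ and concave on $Y$.

### 2.2. Relaxation technique

On a compact convex cell $S$, the tightest convex relaxation of (2.1) replaces $Q$ by its concave envelope. The envelope at $y$ is the largest value of $\int Q\,d\mu$ over probability measures on $S$ with mean $y$. Its largest error is therefore

$$
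\operatorname{err}(S)=\max_\mu\operatorname{tr}(H\Gamma_\mu). \tag{2.3}
$$

This is translation invariant and monotone in $S$. For independent $Y,Y'$ with law $\mu$, we have $\operatorname{tr}(H\Gamma_\mu)=\frac12\mathbb E\,Q(Y-Y')$. Hence $\Delta\le\operatorname{err}(\Omega)\le2\Delta$.

A cone relaxation chooses $P\succeq0$ with $P\succeq H$. It keeps the concave part $-y^\top(P-H)y$ and overestimates only $y^\top Py$. Call $U\in\mathbb R^{r\times n}$ *admissible* if $U^\top U\succeq H$. The choice in [1] is $U(z,d)=(z+d)/2$. The next lemma is standard linear algebra; compare [5] and the Gaussian case in [10].

**Lemma 2.1.** (a) If $P\succeq0$ and $P\succeq H$, then $U^\top U\preceq P$ for some admissible $U$.

(b) For every $\Gamma\succeq0$, the infimum of $\operatorname{tr}(U\Gamma U^\top)$ over admissible $U$ is at most $\operatorname{tr}(\Gamma^{1/2}H\Gamma^{1/2})_+$.

*Proof.* (a) Diagonalize the positive semidefinite matrices $P$ and $P-H$ by one congruence. In those coordinates take $U^\top U=H_+$.

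(b) Put $G=\Gamma+\gamma I$ with $\gamma>0$, and take $U^\top U=G^{-1/2}(G^{1/2}HG^{1/2})_+G^{-1/2}$. This matrix has rank $r$ and dominates $H$. Moreover, $\operatorname{tr}(U\Gamma U^\top)\le\operatorname{tr}(G^{1/2}HG^{1/2})_+$. Let $\gamma\to0$. □

By (a) and (2.3), it suffices to consider $P=U^\top U$. The least error of this cone on $S$ is

$$
\max_\mu\operatorname{tr}(U\Gamma_\mu U^\top)=\min_b\max_{y\in S}|Uy-b|^2, \tag{2.4}
$$

because the largest variance on a set equals its squared circumradius. The error is thus at most $\varepsilon$ exactly when $S$ lies in a cylinder

$$
Z(U,b):=\{y:|Uy-b|^2\le\varepsilon\}.
$$

On this cylinder, (2.1) is relaxed by the second-order cone constraint $t\le Q(y)+\varepsilon-|Uy-b|^2$.

We count the fewest sets of three kinds that cover $\Omega$:

- $N_U$ counts cylinders with a fixed admissible $U$, and $N_{\rm one}:=\min_UN_U$.
- $N_{\rm hyb}$ counts cylinders with arbitrary admissible $U$.
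- $N_{\rm env}$ counts compact convex sets with $\operatorname{err}(S)\le\varepsilon$.

Clearly $N_{\rm env}\le N_{\rm hyb}\le N_{\rm one}$.

The *randomized* counts $N_U^*$ and $N^*_{\rm hyb}$ are the infima of those $\tau$ for which some random cylinder of the given kind contains each $y\in\Omega$ with probability at least $1/\tau$. Put $N^*_{\rm one}:=\inf_UN_U^*$. Each is at most the corresponding deterministic count.

These counts have a direct meaning. For a continuous convex $g$, the function $g-Q+|Uy-b|^2$ is convex. Its minimizer on $\Omega$ is $\varepsilon$-optimal for $g-Q$ whenever $Z(U,b)$ contains an optimum. So $\lceil\tau\ln(1/\gamma)\rceil$ random convex subproblems, drawn without knowledge of $g$, succeed with probability at least $1-\gamma$.

### 2.3. Comparison with existing relaxation methods

The cone in [1] is a concave overestimator of $zd$ on a rectangle. It is therefore implied by the two envelope inequalities used alongside it. Theorem 2.3 of [1] asserts a strict improvement, but its hypotheses $(\underline z+\bar d)/2<\underline d$ and $\underline d^{\,2}<\underline z\bar d$ contradict the arithmetic–geometric mean inequality. In fact, on such domains no hybrid can beat a well-scaled single cone.

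**Theorem 2.2.** Suppose that $\Omega$ is an ellipsoid, or that $Q=\sum_kz_kd_k$ and $\Omega$ is a box in $(z,d)$. Then one admissible $U$ satisfies $N_U=N_{\rm env}$ for all $\varepsilon>0$.

*Proof.* Center $\Omega$ at the origin. For an ellipsoid, choose coordinates in which $\Omega=B^n$ and $Q=\sum_ih_iy_i^2$ with $h_1,\dots,h_r>0$. Put $Uy=(\sqrt{h_i}\,y_i)_{i\le r}$, and let $L$ be the span of the first $r$ axes. For a box, substitute $(t_kz_k,d_k/t_k)$ to make each rectangle a square. Put $U(z,d)=(z+d)/2$ and $L=\{z=d\}$.

In both cases $Q=|Uy|^2$ on $L$, and $U\Omega=U(\Omega\cap L)$. If $\operatorname{err}(S)\le\varepsilon$, then (2.3) and (2.4) place $U(S\cap L)$ in a ball of radius $\sqrt\varepsilon$. Thus $N_{\rm env}$ such balls cover $U\Omega$. □

## 3. A localization technique

We show that every probability measure on $\Omega$ gives large mass to some cylinder. The measure is tilted until its covariance is small in the positive directions of $Q$, and the cone is then fitted to that covariance.

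Controlling a covariance by tilting, at a bounded cost in entropy, is an idea of Klartag [11] and Eldan [12]. A related sharp estimate, for the volume of odd spacelike graphs, is proved by different means in [13].

**Lemma 3.1.** For every Borel probability measure $\sigma$ on $\Omega$ and every $\varepsilon>0$,

$$
q:=\sup_{U\text{ admissible},\ b}\sigma\{y:|Uy-b|^2<\varepsilon\}\ \ge\ \big(\kappa_re^{r/R}R^r\big)^{-1}.
$$

*Proof.* **Step 1: the tilt.** Let $\eta=\Delta/R$. For probability measures $\mu_1,\mu_2$ on $\Omega$ with means $m_1,m_2$, put

$$
D_i=\int\ln\frac{d\mu_i}{d\sigma}\,d\mu_i,\qquad a=\Delta+\eta-Q\Big(\frac{m_1-m_2}2\Big),
$$

with $D_i=\infty$ unless $\mu_i\ll\sigma$. Since $\Omega$ is convex, it contains both means, so $a\ge\eta$.

The functional $D_1+D_2+r\ln a$ is weakly lower semicontinuous on a compact set. Fix a minimizing pair, and put $s=r/a\le r/\eta$. Comparison with the pair $(\sigma,\sigma)$ gives

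$$
D_1+D_2\le r\ln\frac{s(\Delta+\eta)}r. \tag{3.1}
$$

**Step 2: the covariance.** The logarithm lies below its tangent. Hence, with $s$ now fixed, the same pair minimizes

$$
D_1+D_2-sQ\Big(\frac{m_1-m_2}2\Big).
$$

For $v\in\mathbb R^n$ and small $|t|$, multiply $\mu_1$ by $1+tv^\top(y-m_1)$ and $\mu_2$ by $1-tv^\top(y-m_2)$. Both remain probability measures. Let $\Gamma=(\Gamma_{\mu_1}+\Gamma_{\mu_2})/2$. The vector $(m_1-m_2)/2$ moves by $t\Gamma v$, and the second derivative of $D_i$ at $t=0$ is $v^\top\Gamma_{\mu_i}v$. Minimality gives

$$
2v^\top\Gamma v-2s\,v^\top\Gamma H\Gamma v\ge0\qquad\text{for all }v.
$$

So every eigenvalue of $\Gamma^{1/2}H\Gamma^{1/2}$ is at most $1/s$. At most $r$ of them are positive. By Lemma 2.1(b),

$$
\inf_U\operatorname{tr}(U\Gamma U^\top)\le r/s. \tag{3.2}
$$

**Step 3: the cylinder.** Fix an admissible $U$ and $i\in\{1,2\}$. For $w\in\mathbb R^r$, the symmetry of the ball and Jensen's inequality give

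$$
\int_{|\xi|^2<\varepsilon}e^{-s|w+\xi|^2/2}\,d\xi\ge\omega_r\varepsilon^{r/2}e^{-s\varepsilon/2}e^{-s|w|^2/2}.
$$

Average the mass of the cylinder over a Gaussian center $b$ with mean $Um_i$ and covariance $I/s$. This yields

$$
q\ge\omega_r\Big(\frac{s\varepsilon}{2\pi}\Big)^{r/2}e^{-s\varepsilon/2}\int e^{-s|U(y-m_i)|^2/2}\,d\sigma(y).
$$

By Jensen's inequality with respect to $\mu_i$, the logarithm of the last integral is at least $-D_i-\frac s2\operatorname{tr}(U\Gamma_{\mu_i}U^\top)$. Take logarithms, average over $i$, and apply (3.1) and (3.2). The terms in $\ln s$ cancel, leaving

$$
\ln q\ge\ln\omega_r+\frac r2\ln\frac{r\varepsilon}{2\pi e(\Delta+\eta)}-\frac{s\varepsilon}2 .
$$

Finally, $(\Delta+\eta)/\varepsilon=R^2(1+1/R)\le R^2e^{1/R}$ and $s\varepsilon\le r\varepsilon/\eta=r/R$. □

## 4. Cell counts and computational complexity

### 4.1. Hybrid relaxations

We use two published covering results.

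- **The $\varepsilon$-net theorem** [14, Section 10.2]. If a set system of VC dimension at most $h$ lies in a finite probability space and each member has measure at least $1/\tau$, then some set of at most $Ch\tau\ln(2\tau)$ points meets every member.
- **The Rogers–Zong bound** [15]. A ball of radius $t$ in $\mathbb R^r$ can be covered by $Cr\ln(2r)(t+1)^r$ unit balls.

**Theorem 4.1.** For all $Q$, $\Omega$ and $R\ge1$,

$$
N^*_{\rm hyb}\le\kappa_re^{r/R}R^r,\qquad N_{\rm hyb}\le Cn^5e^{r/R}R^r.
$$

For $\Omega=B^n$ and $Q(u,v)=|u|^2-|v|^2$ with $u\in\mathbb R^r$, both $N^*_{\rm hyb}$ and $N_{\rm env}$ are at least $R^r$.

*Proof.* Let $\mathcal F$ be the convex hull of the indicator functions of the open cylinders in Lemma 3.1. For $\phi\in\mathcal F$, the map $\sigma\mapsto\int\phi\,d\sigma$ is lower semicontinuous. The minimax theorem and Lemma 3.1 give

$$
\sup_{\phi\in\mathcal F}\min_{y\in\Omega}\phi(y)=\min_\sigma\sup_{\phi\in\mathcal F}\int\phi\,d\sigma\ge\big(\kappa_re^{r/R}R^r\big)^{-1}.
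$$

This proves the first bound.

In particular, for $\tau=2\kappa_re^{r/R}R^r$, some distribution on finitely many cylinders covers each $y\in\Omega$ with probability at least $1/\tau$. Identify each cylinder with its polynomial $|Uy-b|^2-\varepsilon$. The cylinders containing a given $y$ are cut out by a half-space in the space of quadratic polynomials. These sets therefore have VC dimension at most $Cn^2$, and $N_{\rm hyb}\le Cn^2\tau\ln(2\tau)$. For $1\le R\le r^2$, this gives

$$
N_{\rm hyb}\le Cn^2r^{3/2}\ln(2r)\,e^{r/R}R^r. \tag{4.1}
$$

For $R>r^2$, first apply (4.1) at resolution $r$. Then refine each cylinder, keeping its $U$, into at most

$$
Cr\ln(2r)(R/r+1)^r\le Ce\,r\ln(2r)(R/r)^r
$$

cylinders. The total is at most $Cn^2r^{5/2}\ln^2(2r)R^r$. Since $r\le n$, the second bound follows in both cases.

In the example, $\Delta=1$. An admissible $U$ does not shrink distances in the plane $v=0$. Thus every cylinder meets that plane in $r$-volume at most $\omega_r\varepsilon^{r/2}$. By (2.3) and (2.4), so does every cell with $\operatorname{err}\le\varepsilon$. The section of $\Omega$ has volume $\omega_r$, which gives both lower bounds. □

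### 4.2. A single cone

**Theorem 4.2.** (a) For all $Q$ and $\Omega$, one admissible $U$ satisfies $N_U^*\le(2^r/\omega_r)(R+1)^r$ for all $\varepsilon>0$.

(b) For all $r$ and $\gamma>0$, there are $n$ and a form of signature $(r,n-r)$ on $\Omega=[-1,1]^n$ such that $\Delta\le1+\gamma$ and

$$
N^*_{\rm one}\ge\Delta^{-r/2}\,\frac{2^r}{\omega_r}R^r\qquad\text{for all }\varepsilon>0.
$$

For $\gamma=4$, one can take $n\le3^r$.

*Proof.* (a) We adapt Auerbach's choice of a basis of maximal determinant. Let $K=(\Omega-\Omega)/2$, so that $Q\le\Delta$ on $K$. Among matrices $X$ with columns $x_1,\dots,x_r\in K$ and $G:=X^\top HX\succeq0$, choose one maximizing $\det G$. Since $0$ is interior to $K$, we have $G\succ0$.

Put $\Lambda=G^{-1}X^\top H$. Moving $x_i$ toward $y\in K$ changes $\ln\det G$ at the rate $2((\Lambda y)_i-1)$, which cannot be positive. As $K=-K$, it follows that $\Lambda K\subset[-1,1]^r$.

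Let $U=G^{1/2}\Lambda$. The vector $y-X\Lambda y$ is $H$-orthogonal to the range of $X$, which is a maximal positive subspace. Hence

$$
Q(y)=Q(X\Lambda y)+Q(y-X\Lambda y)\le Q(X\Lambda y)=|Uy|^2,
$$

so $U$ is admissible.

The set $U\Omega$ lies in a translate $\Pi$ of $G^{1/2}[-1,1]^r$. The edges of $\Pi$ have lengths $2\sqrt{Q(x_i)}\le2\sqrt\Delta$. Steiner's formula and $\omega_j\le2^j$ give

$$
\operatorname{vol}(\Pi+\sqrt\varepsilon B^r)\le\sum_{k=0}^r\binom rk(2\sqrt\Delta)^k\omega_{r-k}\varepsilon^{(r-k)/2}\le2^r(\sqrt\Delta+\sqrt\varepsilon)^r.
$$

Choosing $b$ uniformly in $\Pi+\sqrt\varepsilon B^r$ proves (a).

(b) Choose unit vectors $\theta_1,\dots,\theta_n\in\mathbb R^r$ such that $\max_i|\theta_i^\top\xi|\le1$ implies $|\xi|^2<1+\gamma$. Any sufficiently fine net of the sphere works. For $\gamma=4$, a maximal $1$-separated set works: it has at most $3^r$ points and forces $|\xi|\le2$.

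Let $\Theta$ have rows $\theta_i^\top$, and put $\Theta^+=(\Theta^\top\Theta)^{-1}\Theta^\top$. Define

$$
Q(y)=|\Theta^+y|^2-M|y-\Theta\Theta^+y|^2. \tag{4.2}
$$

Since $\Omega$ is symmetric, $\Delta=\max_\Omega Q$. By compactness, this tends to $\max\{|\xi|^2:\Theta\xi\in\Omega\}$ as $M\to\infty$. Fix $M>0$ with $\Delta\le1+\gamma$.

Every $r\times r$ minor of $\Theta$ has modulus at most $1$, by Hadamard's inequality. For any $W\in\mathbb R^{r\times n}$, the volume formula for zonotopes and the Cauchy–Binet formula therefore give

$$
\operatorname{vol}(W[-1,1]^n)=2^r\sum_{|I|=r}|\det W_I|\ge2^r|\det(W\Theta)|. \tag{4.3}
$$

If $U$ is admissible, then $|U\Theta\xi|^2\ge Q(\Theta\xi)=|\xi|^2$. Thus $|\det(U\Theta)|\ge1$ and $\operatorname{vol}(U\Omega)\ge2^r$. Integrating the covering probability over $U\Omega$ gives $N_U^*\ge2^r/(\omega_r\varepsilon^{r/2})$. □

**Corollary 4.3.** Fix $r$ and $R\ge r$, and take suprema over all $n,Q,\Omega$. Then

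$$
\frac1{2.1e\sqrt r}\cdot\frac{2^r}{\omega_r}\ \le\ \frac{\sup N^*_{\rm one}}{\sup N^*_{\rm hyb}}\ \le\ e\cdot\frac{2^r}{\omega_r}.
$$

Moreover, some form on a cube of dimension at most $3^r$ satisfies $N_{\rm one}\ge(cr)^{r/2}N_{\rm hyb}$ for all $R\ge r$.

*Proof.* The first claim combines Theorems 4.1 and 4.2, with $\gamma\to0$. For the second, take $\gamma=4$. The ratio is then at least $5^{-r/2}2^r/(Ce\,3^{5r}\omega_r)$, and $\omega_r\le(2\pi e/r)^{r/2}$. □

The same cubes are extremal when no branching is allowed. For $\theta$ uniform on the unit sphere of $\mathbb R^r$ and any unit vector $\xi$, let $\lambda_r=r\,\mathbb E|\theta^\top\xi|$. Then $\lambda_r^2\sim2r/\pi$. This is the Euclidean projection constant, and the spherical averaging below is taken from its classical computation [16, 17].

**Theorem 4.4.** Let $\varepsilon_1=\inf_{U,b}\max_\Omega|Uy-b|^2$, with $U$ admissible. For fixed $r$, the supremum of $\varepsilon_1/\Delta$ over all $n,Q,\Omega$ is $\lambda_r^2$.

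*Proof.* Let $P$ range over the matrices with $P\succeq0$ and $P\succeq H$. The function $\operatorname{tr}(P\Gamma_\mu)$ is linear in $P$, and concave and continuous in $\mu$. By (2.4), Lemma 2.1 and the minimax theorem,

$$
\varepsilon_1=\max_\mu\inf_P\operatorname{tr}(P\Gamma_\mu)\le\max_\mu\operatorname{tr}(\Gamma_\mu^{1/2}H\Gamma_\mu^{1/2})_+.
$$

By continuity, it suffices to bound the last trace when $\Gamma_\mu\succ0$. Diagonalizing $H$ and $\Gamma_\mu^{-1}$ together gives coordinates $y=(u,v)$, with $u\in\mathbb R^r$, in which $Q(u,0)=|u|^2$, the vectors $u$ and $v$ are uncorrelated, and the trace equals $\operatorname{tr}\operatorname{Cov}(u)$.

On the section $v=0$ of $K=(\Omega-\Omega)/2$, we have $|u|\le\sqrt\Delta$. For each unit $\theta$, the Hahn–Banach theorem gives $f(\theta)$ with $|\theta^\top u-f(\theta)^\top v|\le\sqrt\Delta$ on $K$. The choice of least norm is bounded and measurable. If $\beta(\theta)$ is the midpoint of the range of this functional on $\Omega$, then

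$$
|\theta^\top u-f(\theta)^\top v-\beta(\theta)|\le\sqrt\Delta\quad\text{on }\Omega.
$$

Multiply the expression inside the modulus by $r\theta$ and average. This gives a matrix $F$ and a vector $b$ with $|u-Fv-b|\le\lambda_r\sqrt\Delta$ on $\Omega$. Therefore

$$
\operatorname{tr}\operatorname{Cov}(u)\le\operatorname{tr}\operatorname{Cov}(u-Fv)\le\lambda_r^2\Delta.
$$

For sharpness, take (4.2) and an admissible $U$. Let $W=(U\Theta)^{-1}U$ have columns $w_i$. Then $|Wy|\le|Uy|$, and $W\Theta=I$ gives $\sum_i|w_i|\ge\sum_i\theta_i^\top w_i=r$. By symmetry $b=0$ is optimal, and

$$
\max_\Omega|Uy|\ge\max_{|\xi|=1}\sum_i|w_i^\top\xi|\ge\mathbb E\sum_i|w_i^\top\theta|\ge\lambda_r.
$$

Let $\gamma\to0$. □

### 4.3. Sums of bilinear terms

For $Q=\sum_{k\le T}z_kd_k$ we have $n=2r=2T$, and this limits the gain. We use Milman's ellipsoid theorem in the form of Milman and Pajor [18]: for every convex body in $\mathbb R^n$ there is an ellipsoid such that each is covered by $C^n$ translates of the other.

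**Theorem 4.5.** Let $Q=\sum_{k=1}^Tz_kd_k$ on $\mathbb R^{2T}$.

(a) For every convex body $\Omega$, one admissible $U$ satisfies $N_U\le C^TN_{\rm env}$ for all $\varepsilon>0$.

(b) For all sufficiently large $T$, some convex body satisfies $N_{\rm one}\ge e^{cT}N_{\rm hyb}$ for all $R\ge T$.

*Proof.* (a) Let $\mathcal E$ be Milman's ellipsoid for $\Omega$, and take $U$ from Theorem 2.2 for $\mathcal E$. All counts are translation invariant, so

$$
N_U(\Omega)\le C^{2T}N_U(\mathcal E)=C^{2T}N_{\rm env}(\mathcal E)\le C^{4T}N_{\rm env}(\Omega).
$$

(b) Fix a form $Q_0$ as in (4.2), with $r=5$ and $\gamma=0.1$, in a dimension $m>5$. Put

$$
k=\lfloor T/m\rfloor,\qquad j=T-5k,\qquad j'=T-k(m-5),\qquad\rho^2=1.1\,j/5.
$$

On $\Omega=[-1,1]^{km}\times\rho B^j\times[-1,1]^{j'}$, consider the form

$$
\sum_{i=1}^kQ_0(y^i)+|u|^2-|v|^2.
$$

It has signature $(T,T)$, so it equals $\sum z_kd_k$ in suitable coordinates. Its chord error satisfies $\Delta\le1.1k+\rho^2=1.1\,T/5$.

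Let $U$ be admissible, and let $\hat\Theta$ be block diagonal with $k$ copies of $\Theta$. After a rotation of $\mathbb R^T$, we may write

$$
U(y,u,0)=(Wy,\ W'y+Au),
$$

where $W$ has $5k$ rows and $A$ is $j\times j$. The map $(\xi,u)\mapsto U(\hat\Theta\xi,u,0)$ does not shrink lengths, so $|\det(W\hat\Theta)||\det A|\ge1$.

Over each point of $W[-1,1]^{km}$, the set $U\Omega$ contains a translate of $\rho AB^j$. The rows of $\hat\Theta$ are unit vectors, so (4.3) applies and gives $\operatorname{vol}(U\Omega)\ge2^{5k}\omega_j\rho^j$. Hence

$$
N_U\ge\frac{2^{5k}\omega_j\rho^j}{\omega_T\Delta^{T/2}}\,R^T\ge\frac{\kappa_T}{\kappa_j}\Big(\frac{10}{1.1\pi e}\Big)^{5k/2}R^T.
$$

Here $10/(1.1\pi e)>1.06$, and $\kappa_T/\kappa_j\ge1/2$ by (2.2). For $R\ge T$, Theorem 4.1 gives $N_{\rm hyb}\le CT^5R^T$. Since $m$ is an absolute constant, (b) follows. □

## 5. Numerical illustration

Table 1 evaluates the coefficient of $R^r$ in the worst randomized counts as $R\to\infty$. The entries come from the formulas above. They show that the hybrid is strictly better already for $r=5$.

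**Table 1.** Worst-case coefficients, with $n$ unrestricted.

| $r$ | Best single cone (exact), $2^r/\omega_r$ | Hybrid (upper bound), $\kappa_r$ |
|---|---|---|
| 5 | 6.08 | 4.10 |
| 10 | 402 | 5.70 |
| 20 | $4.06\times10^7$ | 8.00 |

## 6. Conclusions

The value of a hybrid relaxation depends on the domain and on the form. For a sum of $T$ bilinear terms, it saves no cells over the best single cone on a box, and at most an exponential factor on a convex body. That order is attained. For general forms with $r$ positive eigenvalues and $R\ge r$, it lowers the worst randomized count by the ratio of the volume of a cube to that of its inscribed ball, up to a factor $O(\sqrt r)$.

Two questions remain open. The covers in Theorem 4.1 come from a minimax argument, and we do not know how to construct them efficiently. We also do not know whether the deterministic bound needs its dependence on $n$.
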